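# Trading Running Time for Minimum Spacing in the Detection of Sparse Breaks in Big Gaussian VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast procedures for finding structural breaks in vector autoregressions (VAR) require the breaks to be far apart. We study how much spacing a given computing budget requires. The model is a uniformly stable, $p$-dimensional Gaussian VAR of length $n$, with a constant, well-conditioned noise covariance and possibly dense transition matrices. Each break alters at most $s$ coefficients, in at most $r$ equations, by at least $\kappa\le1$ in Frobenius norm. Put
$$\Delta_\ell=\frac{s}{\kappa^2}\Big(1+\frac{\min(r,\kappa\sqrt s)}{\ell}\Big).$$
For every integer $1\le\ell\le\sqrt s$, we give a procedure that locates all breaks within $O(\kappa^{-2}\log n)$ once the spacing $\Delta$ exceeds a multiple of $\Delta_\ell\log^2(np)$. It reads a fraction $O(\Delta_\ell\log^2(np)/\Delta)$ of the series and performs $p^{O(\ell)}$ operations per time point read. Two lower bounds hold for $n=2\Delta$ and $p$ at least a suitable power of $s$. First, for every $d$, polynomial statistics of degree $d$ fail below a multiple of $\Delta_d$. Second, under the partite hypergraphic planted clique conjecture, the exponent of $\Delta_1$ is optimal among all polynomial-time algorithms when $r$ grows as a power of $s$ and $r\le(\kappa^2s)^{1/3}$. For larger $r$, the reduction gives the weaker barrier $(s/\kappa)^{4/3}$.

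**Keywords:** Block segmentation; Computational lower bounds; High-dimensional time series; Planted clique; Structural breaks.

## 1. Introduction

Piecewise stationary VAR models describe systems whose interactions are stable for a while and then change, such as brain activity under successive stimuli. The records can be very long and can contain many series. The cost of finding the breaks is then as much a concern as the accuracy with which they are found.

Most high-dimensional methods fit structured transition matrices on candidate segments. Safikhani and Shojaie (2020) used a fused lasso. Wang et al. (2019) used dynamic programming, under a spacing condition of order $m_0d_0^2/\kappa^2$ up to logarithms, for $m_0$ breaks and $d_0$ nonzero coefficients. Bai, Safikhani, and Michailidis (2020) allowed an additional low rank component. Safikhani, Bai, and Michailidis (2021) introduced a block segmentation scheme (BSS) with a reported cost as low as $O(\sqrt n)$ for fixed $p$. That cost requires a spacing of nearly the order of $n$, and their Remark 6 describes a trade-off between computation and spacing. For univariate mean changes, economical sampling has been studied by Lu, Banerjee, and Michailidis (2017) and Graf and Thuot (2026).

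However, these results do not say whether the trade-off belongs to the method or to the problem. This article answers the question separately for the length and for the dimension, assuming sparsity of the jumps only.

*Sublinearity in the length needs almost no extra spacing.* As soon as $\Delta$ is of larger order than $\Delta_\ell\log^2(np)$, our procedure reads a vanishing fraction of the data (Theorem 1). With $p,s,\kappa$ fixed and $\Delta\asymp n$, its total cost is $O(\log^2n)$.

*Time spent on the dimension can be exchanged for spacing.* When $r$ is unrestricted, $p^{O(\ell)}$ operations per point suffice at spacing
$$\frac{s}{\kappa^2}+\frac{s^{3/2}}{\kappa\ell},$$
up to logarithms. The statistical limit $s/\kappa^2$ is therefore reached with $p^{O(1+\kappa\sqrt s)}$ operations per point, whereas enumerating supports costs $p^{\Theta(s)}$. Theorem 2 gives the same curve as a lower bound for polynomial statistics, with the degree in place of $\ell$. Theorem 3 shows, under a planted clique conjecture, that every polynomial-time algorithm stays a power of $s$ above the statistical limit when $r$ and $\kappa^2s$ grow as powers of $s$. Both lower bounds use dense transition matrices, large $p$, and $n=2\Delta$.

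Linear regression behaves differently. There, Cho, Kley, and Li (2024) showed that scanning covariances is nearly minimax optimal even for dense coefficients. In a VAR, a break also changes the law of the regressors, so a sparse jump may leave only a diffuse trace in the autocovariances. The main technical task is to limit how diffuse this trace can be after filtering, although the dynamics cannot be estimated (Lemma 4).

Several ingredients have precedents. Searching over $\ell$-sparse directions to exchange time for samples comes from sparse principal component analysis (Ding et al. 2024). Our filters satisfy approximate moment equations, as in Javanmard and Montanari (2014) and Hébert-Johnson et al. (2018). They are learned by the approachability argument of Blackwell (1956) with an exponential potential (Cesa-Bianchi and Lugosi 2006). The low-degree framework is surveyed by Kunisky, Wein, and Bandeira (2019). The reduction builds on devices of Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan and Bresler (2020).

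Section 2 gives the model and Section 3 the algorithm. Section 4 states its guarantees, and Section 4.1 the lower bounds. Technical lemmas are in Appendix A and proofs of the theorems in Appendix B.

## 2. Model Formulation

Let $0=t_0<t_1<\dots<t_{m_0+1}=n$. For $t_{j-1}<t\le t_j$, the observations $y_t\in\mathbb R^p$, $p\ge2$, are taken from the stationary process
$$y_t=\Phi^{(1,j)}y_{t-1}+\dots+\Phi^{(q,j)}y_{t-q}+e_t,\qquad e_t\overset{\rm iid}{\sim}N(0,\Sigma).\tag{1}$$
As in Safikhani, Bai, and Michailidis (2021), the segments are independent and share their noise covariance. Here $\Sigma$ may be unknown and nondiagonal. Write $\Phi^{(\cdot,j)}=(\Phi^{(1,j)},\dots,\Phi^{(q,j)})\in\mathbb R^{p\times pq}$.

*Notation.* We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The largest operator norm of a submatrix of $R$ with at most $\ell$ rows and $\ell$ columns is $\|R\|_{(\ell)}$. If $R=USV'$ is a compact singular value decomposition, then ${\rm pol}(R)=UV'$, with ${\rm pol}(0)=0$. Constants $c,C$ depend only on $q$ and on $M,\rho$ in A1 below. Operations are counted in real arithmetic. We set
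$$r_*=\min(r,\kappa\sqrt s),\qquad \Delta_\ell=s\kappa^{-2}(1+r_*/\ell),\quad 1\le\ell\le\infty .$$

## 3. A Block Comparison Algorithm

The inputs are the bounds $s,r,\kappa,\Delta$ of Section 4 and an integer $1\le\ell\le\sqrt s$. The constants $L\ge q$, $\lambda>1$, $K_0,c_0,c_1,c_2,C_1$ depend only on $(q,M,\rho)$ and are chosen in the appendices. Put
$$\bar r=\max(\ell,r_*),\qquad \varepsilon=c_1\kappa\sqrt{\frac{\ell}{s\bar r}},\qquad \eta=\sqrt\ell\,\varepsilon,\qquad N=\lceil C_1\varepsilon^{-2}\log(np)\rceil .\tag{2}$$
Thus $N\asymp\Delta_\ell\log(np)$, and $\eta\le1$ for $c_1\le1$.

Let $x_t=(y_{t-1}',\dots,y_{t-L}')'$, and call $(y_t,x_t)$ a *snippet*. A *block* consists of $2N$ snippets, each followed by $h_n=\lceil C_1\log(np)\rceil$ unread points. Its length is $b_n=2N(L+1+h_n)$. Define
$$\Lambda={\rm diag}(\lambda,\dots,\lambda^L)\otimes I_p,\qquad J=(I_{pq},0)\in\mathbb R^{pq\times pL}.$$

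For each matrix size used below, let $\mathcal A$ be the set of matrices $\alpha\beta'$, where $\alpha$ and $\beta$ range over symmetric $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $\ell$. Normalized grid points give such nets with
$$|\mathcal A|\le(Cp)^{2\ell},\qquad \|R\|_{(\ell)}\le2\max_{a\in\mathcal A}\langle a,R\rangle .$$
Let $\mathcal K$ be the symmetric polytope of matrices $R$ with $\max|R_{ij}|\le\varepsilon$ and $\max_{a\in\mathcal A}\langle a,R\rangle\le\eta$.

**Learning a filter.** Given snippets $(y_i,x_i)$ and target matrices $Y_i$, $i\le N$, set $\theta=c_2\eta$, $S_0=0$, and
$$W_i=\sum_{a\in\mathcal A}e^{\theta\langle a,S_{i-1}\rangle}a,\qquad B_i=K_0\,{\rm pol}(W_i\Lambda^{-1})\Lambda^{-1},\qquad S_i=S_{i-1}+Y_i-B_ix_ix_i'.\tag{3}$$
The output is $N^{-1}\sum_iB_i$.

**Comparing two blocks.** Apply (3) to the first $N$ snippets of the left block with $Y_i=y_ix_i'$, obtaining $A$. Apply it to the first $N$ snippets of the right block with $Y_i=J$, obtaining $B$. Define
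$$u_t=y_t-Ax_t,\qquad v_t=Bx_t,\qquad z_t=(u_t',v_t',x_t')'.$$
Average $z_tz_t'$ over the last $N$ snippets of each block, and let $\widehat T$ be the right average minus the left average. With projection in Frobenius norm, put
$$\widehat S=\widehat T-{\rm Proj}_{\mathcal K}(\widehat T).\tag{4}$$
The comparison is *positive* if $\|\widehat S\|_F\ge c_0\kappa/2$. For $\ell=1$, (4) is entrywise soft thresholding.

**Block step.** Let $g_n=\lfloor\Delta/8\rfloor$, and form the cells $I_i=((i-1)g_n,ig_n]$, $i\le n/g_n$. Block $i$ occupies positions $2b_n+1,\dots,3b_n$ of $I_i$. Flag $i$ if the comparison of blocks $i-1$ and $i+1$ is positive. Let $\widehat m$ be the number of maximal runs of consecutive flagged indices.

**Local search step.** For a run beginning at $i$, compare blocks $i-1$ and $i+2$, and define the scalar series
$$\psi_t=\langle\widehat S,z_tz_t'\rangle/\|\widehat S\|_F .$$
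Let $w_n=L+\lceil C_1\kappa^{-2}\log n\rceil$, and let $\bar\psi(t)$ average this series over the snippets contained in $(t,t+w_n]$. Start from $[t_-,t_+]=[(i-1)g_n,(i+1)g_n]$. While $t_+-t_->4w_n$, take $t=\lfloor(t_-+t_+)/2\rfloor$. If
$$\bar\psi(t)-\bar\psi((i-2)g_n)\ge c_0\kappa/2,$$
set $t_+=t+w_n$; otherwise set $t_-=t$. Report the final $t_-$ as the estimated break point.

## 4. Consistency of the Estimator

We use the following assumptions.

**A1.** There are $M\ge1$ and $\rho\in(0,1)$ such that the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, and the companion matrix $\boldsymbol\Phi_j$ of every segment satisfies $\|\boldsymbol\Phi_j^h\|\le M\rho^h$ for all $h\ge0$.

**A2.** Each jump $\Phi^{(\cdot,j+1)}-\Phi^{(\cdot,j)}$ has at most $s$ nonzero entries, lying in at most $r$ rows. Its Frobenius norm is at least $\kappa$, where $0<\kappa\le1$.

**A3.** Every segment has length at least $\Delta$.

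Assumption A1 is stability, uniformly in the dimension. Assumption A2 concerns only the jumps, and taking $r=s$ removes the restriction on rows.

**Theorem 1.** *Suppose A1–A3 hold and $1\le\ell\le\sqrt s$ is an integer. There is $C_0=C_0(q,M,\rho)$ such that, if*
$$\Delta\ge C_0\,\Delta_\ell\log^2(np),$$
*then with probability at least $1-1/n$,*
$$\widehat m=m_0,\qquad \max_j|\widehat t_j-t_j|\le C\kappa^{-2}\log n .$$
*On the same event, the algorithm reads at most $C(n/\Delta)\Delta_\ell\log^2(np)$ time points and performs $p^{O(\ell)}$ operations per point read.*

**Remark 1.** The choice $\ell=1$ gives polynomial time. The choice $\ell=\max(1,\lfloor r_*\rfloor)$ gives $\Delta_\ell\le3s/\kappa^2$. The localization bound is the same for all $\ell$ and involves neither $s$ nor $p$. For BSS it is of order $d_0\log p/\kappa^2$, where $d_0$ bounds the number of nonzero entries of each transition matrix.

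### 4.1. Computational Complexity Considerations

In this subsection $q=1$, $\rho=1/2$, $M$ is a sufficiently large absolute constant, and $n=2\Delta$. For laws $P_0,P_1$ of the whole series, define
$${\rm Adv}_d(P_1,P_0)=\sup\{E_{P_1}f:\ f\text{ a polynomial of degree at most }d,\ E_{P_0}f=0,\ E_{P_0}f^2=1\}.$$
If this tends to zero, no statistic of degree $d$ has a mean shift comparable to its null standard deviation.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $s,r,d\ge1$ be integers, $0<\kappa\le1$, $p\ge4s^2$, and $\Delta\le c\Delta_d$. Let $P_0$ be standard Gaussian white noise. There is a mixture $P_1$ of models satisfying A1–A3, each with one break, such that*
$${\rm Adv}_d(P_1,P_0)^2\le\exp(112s^4/p)-1.$$
*If $\Delta\le s/\kappa^2$, the mixture can be chosen so that the same bound holds for $\chi^2(P_1,P_0)$. In that case no test has nontrivial power as $p/s^4\to\infty$.*

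**Remark 2.** The usual low-degree heuristic associates time $p^{O(\ell)}$ with degree of order $\ell\log p$. On that reading, Theorems 1 and 2 match up to logarithms for every $\ell$. Theorem 2 itself is unconditional, but it concerns polynomials only.

To cover arbitrary algorithms, we use a weak form of the $k$-partite hypergraphic planted clique conjecture of Brennan and Bresler (2020).

**Conjecture H.** Take $K$ known parts of $m$ vertices each, where $K\to\infty$ and $K^{1+\delta}\le m\le K^{O(1)}$ for a fixed $\delta>0$. Under the null, each triple of vertices is a hyperedge independently with probability $1/2$. Under the alternative, one uniformly random vertex is also selected from each part, and all triples of selected vertices are made hyperedges. No randomized polynomial-time test has sum of error probabilities eventually at most $1/2$.

**Theorem 3.** *Assume Conjecture H. Fix rational numbers $0\le\alpha<1/2$, $\gamma>0$, and*
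$$0<\beta<1+2\alpha+\min\{\gamma,(1-2\alpha)/3\}.$$
*Let $\kappa=s^{-\alpha}$, $r=\lceil s^\gamma\rceil$, and $\Delta=\lceil s^\beta\rceil$. There is a polynomially bounded $p=p(s)$ for which no randomized polynomial-time algorithm tests $m_0=0$ against $m_0=1$ with both error probabilities at most $1/5$, uniformly over A1–A3, for all large $s$. This holds even if $\Sigma=\sigma^2I$ for a known absolute constant $\sigma$.*

**Remark 3.** For $\gamma\le(1-2\alpha)/3$ we have $\Delta_1\asymp s^{1+2\alpha+\gamma}$. Under Conjecture H, Theorems 1 and 3 then determine the polynomial-time exponent: efficiency multiplies the required spacing by the number of affected equations, up to $s^{o(1)}$. For larger $r$, the reduction falls short of Theorem 2. For example, at $\kappa=1$ and $r=s$, the statistical exponent is $1$, the reduction excludes exponents below $4/3$, and the algorithm attains $3/2$.

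## 5. Concluding Remarks

For sparse breaks in stable Gaussian VAR models, a long series need not be read in full, and the spacing that suffices decreases with the time spent on the dimension. Two questions remain. One is to extend the reduction to the exponent $3/2$. The other concerns $n\gg\Delta$. Our lower bounds apply to spacing conditions that hold uniformly in $n$, and they leave open whether pooling many segments can help an efficient method. The constants have not been optimized, and the procedure has not been evaluated numerically.

## Appendix A: Technical Lemmas

For a stationary regime, write $\Gamma=Ex_tx_t'$ and $\Upsilon=Ey_tx_t'$, and let $\Psi_k$ be its moving average coefficients.

**Lemma 1.** *Under A1 the following hold, with constants independent of $L$.*

*(a) The covariance matrix of any finite stretch has eigenvalues in $[c,C]$.*

*(b) There is $\lambda\in(1,\rho^{-1})$ such that $\Gamma^\lambda=\Lambda^{-1}\Gamma\Lambda$ satisfies $x'\Gamma^\lambda x\ge c\|x\|^2$ for all $x$, and $\|\Gamma^\lambda\|+\|\Upsilon\Lambda\|+\|J\Lambda\|\le C$.*

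*(c) The joint law of at most $n$ stretches separated by gaps of length at least $h$ is within $Cn\sqrt p\,\rho^h$, in total variation, of the product of its marginals.*

*Proof.* We have $\|\Psi_k\|\le M\rho^k$ and $\|\Phi^{(l,j)}\|\le M$. The spectral density is therefore bounded above and below, which gives (a).

The lag-$h$ autocovariance has norm at most $C\rho^{|h|}$. Hence
$$\|\Gamma^\lambda-\Gamma\|\le C\sum_{h\ge1}\rho^h(\lambda^h-1),$$
which tends to zero as $\lambda\downarrow1$. This is the conjugation device of Combes and Thomas (1973). The other bounds in (b) follow by summing geometric series.

For (c), we may assume $h$ is large. The canonical correlations between companion states at distance at least $h$ are at most $C\rho^h$, so their mutual information is at most $Cp\rho^{2h}$. By the Markov property, the same bound holds for the entire past and future across a gap. Apply Pinsker's inequality at each gap. ∎

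**Lemma 2.** *There is $K_0$, independent of $L$, with the following property. Run (3) on independent snippets from one regime, with either choice of targets, and let $\bar Y=EY_i\in\{\Upsilon,J\}$. The output $\bar B$ always satisfies $\|\bar B\Lambda\|\le K_0$. If $c_2$ is small and $C_1$ is large, then with probability at least $1-n^{-6}$,*
$$\|\bar Y-\bar B\Gamma\|_{(\ell)}\le2\eta.$$

*Proof.* The first claim follows from (3). Write $W_i\Lambda^{-1}=USV'$. By Lemma 1(b),
$$\langle W_i,\bar Y-B_i\Gamma\rangle=\langle USV',\bar Y\Lambda\rangle-K_0\,{\rm tr}(VSV'\Gamma^\lambda)\le(C-cK_0)\,{\rm tr}\,S\le0\tag{5}$$
for $K_0$ large.

Given the past, $\xi=\langle a,S_i-S_{i-1}\rangle$ has bounded subexponential norm and mean $\langle a,\bar Y-B_i\Gamma\rangle$. For small $\theta$, it therefore satisfies $Ee^{\theta\xi}\le1+\theta E\xi+C\theta^2$ conditionally. Multiply by $e^{\theta\langle a,S_{i-1}\rangle}$ and sum over $a$. The linear term is nonpositive by (5), so
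$$E\sum_{a}e^{\theta\langle a,S_N\rangle}\le|\mathcal A|e^{CN\theta^2}.$$
The same bound holds for $\widetilde S_N=\sum_i(\bar Y-B_i\Gamma)-S_N$, whose increments are conditionally centered.

By Markov's inequality, $\max_a\langle a,S_N\rangle$ and $\max_a\langle a,\widetilde S_N\rangle$ are both at most $N\eta/2$, except with probability $2|\mathcal A|e^{-c_2N\eta^2/4}$. This is at most $n^{-6}$, since $N\eta^2\ge C_1\ell\log(np)$. Finally, $S_N+\widetilde S_N=N(\bar Y-\bar B\Gamma)$. ∎

The next two lemmas concern consecutive regimes, labeled 1 and 2. Let $D=(D_1,\dots,D_q)$ be the jump and $\nu=\|D\|_F\ge\kappa$. Stack $D_1,\dots,D_q$ vertically into $\bar D$, and put $\mathbf D=I_L\otimes\bar D$. Let $\Pi_1$, $\Pi_2$, and $\Pi$ be the coordinate projections onto the nonzero rows of $D$, the nonzero columns of $D$, and the nonzero columns of $\mathbf D$. For fixed filters, define
$$\mathcal E_1(A)=\Pi_1(\Upsilon_1-A\Gamma_1)\Pi,\qquad \mathcal E_2(B)=\Pi_2(J-B\Gamma_2)\Pi,$$
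$$\mathcal T(A,B)={\rm Cov}_2(u_t,v_t)-{\rm Cov}_1(u_t,v_t).$$

**Lemma 3.** *For every $K_1$ there are $L,c_3,C$, depending only on $(K_1,q,M,\rho)$, and a matrix $Z$ with $|Z_{ij}|\le|D_{ij}|$, such that*
$$\langle Z,\mathcal T(A,B)\rangle\ge2c_3\nu^2-C\nu\big(\|\mathcal E_1(A)\mathbf D'\|_F+\|\mathcal E_2(B)\mathbf D'\|_F\big)$$
*whenever $\|A\Lambda\|,\|B\Lambda\|\le K_1$. The two snippet covariance matrices differ by at most $C\nu$ in Frobenius norm.*

*Proof.* Drive both stationary processes with the same noise. Subtracting their equations gives
$$y_t^{(2)}-y_t^{(1)}=\sum_{k\ge0}\sum_{l=1}^q\Psi^{(1)}_kD_l\,y^{(2)}_{t-k-l}=\sum_{k\ge0}\sum_{l=1}^q\Psi^{(2)}_kD_l\,y^{(1)}_{t-k-l}.\tag{6}$$
Each autocovariance therefore changes by at most $C\nu$ in Frobenius norm. This proves the last claim.

Let $A_h,B_h$ be the lag blocks of the filters, and set
$$G_k=\Psi_k^{(1)}-\sum_{h=1}^{k\wedge L}A_h\Psi^{(1)}_{k-h},\qquad \widetilde G_k=\sum_{h=1}^{k\wedge L}B_h\Psi^{(2)}_{k-h}.$$
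Then $G_0=I$ and $\|G_k\|+\|\widetilde G_k\|\le C\lambda^{-k}$, independently of $L$. Write
$$\mathcal T=E(u^{(2)}_t-u^{(1)}_t)v_t^{(2)\prime}+Eu_t^{(1)}(v_t^{(2)}-v_t^{(1)})'.$$
Using the first form of (6) in the first term and the second form in the second gives
$$\mathcal T=\sum_{k,l}\Big\{G_kD_l\,{\rm Cov}_2(y_{t-k-l},v_t)+{\rm Cov}_1(u_t,y_{t-k-l})D_l'\widetilde G_k'\Big\}.$$

Take the inner product with $Z=(\omega D_1,\dots,\omega^qD_q)$, where $0<\omega<1$. Terms with $k+l>L$ contribute at most $C\lambda^{-L}\nu^2$ in absolute value, with $C$ independent of $L$. In the other terms, substitute
$${\rm Cov}_2(v_t,x_t)=J-(J-B\Gamma_2),\qquad {\rm Cov}_1(u_t,x_t)=\Upsilon_1-A\Gamma_1.$$
Since $Z=\Pi_1Z\Pi_2$, the residuals $J-B\Gamma_2$ and $\Upsilon_1-A\Gamma_1$ contribute at most the error term in the statement. The contribution of $J$ is
$$\sum_{h=1}^q\omega^h\Big\langle D_h,\sum_{l\le h}G_{h-l}D_l\Big\rangle\ge(1-Cq\sqrt\omega)\sum_h\omega^h\|D_h\|_F^2\ge\tfrac12\omega^q\nu^2$$
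for $\omega$ small. Set $c_3=\omega^q/8$ and take $L$ large. ∎

**Lemma 4.** *There are $L,c_0,c_1$ with the following property. Suppose $\|A\Lambda\|,\|B\Lambda\|\le K_0$ and*
$$\|\Upsilon_1-A\Gamma_1\|_{(\ell)}\le2\eta,\qquad\|J-B\Gamma_2\|_{(\ell)}\le2\eta .$$
*Then $T={\rm Cov}_2(z_t)-{\rm Cov}_1(z_t)$ satisfies $\|T\|_F\le C\nu$ and $\inf_{R\in2\mathcal K}\|T-R\|_F\ge c_0\nu$.*

*Proof.* We construct a linear functional that is large at $T$ and small on the relevant part of $2\mathcal K$. It depends on $D$ and is used only in the analysis.

*Step 1: Sparse submatrices.* Put $k=\bar r/\kappa^2$. Call a row or column *long* if it has more than $k$ nonzero entries, and *short* otherwise. The matrix $D$ has at most $\bar r$ long rows and at most $\bar r$ long columns. Indeed, if $r_*=\kappa\sqrt s$, then $s/k\le\bar r$. If $r_*=r$, there are at most $r\le\bar r$ nonzero rows and no long column. We also have
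$$\ell\bar r\le s,\qquad \eta\sqrt{\bar rs}/\ell=c_1\kappa,\qquad\eta\sqrt{ks}/\ell=c_1.\tag{7}$$

If $\|R\|_{(\ell)}\le4\eta$, partitioning into $\ell\times\ell$ pieces bounds the norm of any $k_1\times k_2$ submatrix by
$$8\eta\sqrt{(k_1\vee\ell)(k_2\vee\ell)}/\ell.\tag{8}$$
Write $\mathcal E_1=\mathcal E_1(A)$ and $\mathcal E_2=\mathcal E_2(B)$. Each has at most $s$ nonzero rows and $Ls$ nonzero columns. By (7) and (8), for every $x$ of the appropriate dimension with at most $k$ nonzero entries,
$$\|\mathcal E_jx\|\le8\sqrt L\,c_1\|x\|,\qquad\|\mathcal E_j'x\|\le8\sqrt L\,c_1\|x\|.\tag{9}$$

*Step 2: Corrected filters.* Let $F$ have rows
$$F_i=\mathbf D_i/\max(\|\mathbf D_i\|,\nu/\sqrt{\bar r}).$$
Then $\|F_i\|\le1$ and $\|F\|_F^2\le L\bar r$. Moreover, $F$ has at most $Ls$ nonzero entries and at most $Lq\bar r$ long rows. For $0<\tau\le1$, put
$$V_j=F'(F\Gamma_jF'+\tau^2I)^{-1},\qquad P_j=V_jF=P_j'.$$

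Let $H$ be $\Gamma_j$ or $\Gamma_j^\lambda$. If $(FHF'+\tau^2I)w=Fx$, Lemma 1 gives
$$c\|F'w\|^2+\tau^2\|w\|^2\le\|F'w\|\,\|x\|.$$
Also, $F$ has the form $I_L\otimes\bar F$, so $\Lambda^{-1}P_j\Lambda=F'(F\Gamma_j^\lambda F'+\tau^2I)^{-1}F$. Consequently,
$$\|P_j\|+\|\Lambda^{-1}P_j\Lambda\|\le C,\qquad\|V_j\|\le C/\tau,$$
with $C$ independent of $L$ and $\tau$. Lemma 1(b) likewise gives $\|\mathcal E_j\Lambda\|\le C$. Thus
$$\widetilde A=A+\mathcal E_1P_1,\qquad\widetilde B=B+\mathcal E_2P_2$$
satisfy $\|\widetilde A\Lambda\|,\|\widetilde B\Lambda\|\le K_1$, for a $K_1$ independent of $L$ and $\tau$.

Fix $L,c_3,Z$ from Lemma 3 for this $K_1$. From now on constants may depend on $L$, but not on $\tau$ or $c_1$. Lemma 3 gives $\|T\|_F\le C\nu$.

*Step 3: The corrected residuals are small.* Let
$$Y=(\mathcal E_j-\mathcal E_jP_j\Gamma_j)F'=\mathcal E_jF'\cdot\tau^2(F\Gamma_jF'+\tau^2I)^{-1}=\tau^2\mathcal E_jV_j .$$
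The last expression gives $\|Y\|\le C\tau$. In the middle expression the second factor is a contraction. Split the first factor according to the long and short rows of $F$. By (9), this writes $Y=Y_1+Y_2$ with ${\rm rank}(Y_1)\le Lq\bar r$ and $\|Y_2\|_F\le Cc_1\sqrt{\bar r}$.

Projecting $Y$ onto the column space of $Y_1$ and onto its complement gives $\|Y\|_F\le C(\tau+c_1)\sqrt{\bar r}$. Undoing the row normalization,
$$\|(\mathcal E_j-\mathcal E_jP_j\Gamma_j)\mathbf D'\|_F^2\le\|\mathbf D\|_F^2\|Y\|^2+\frac{\nu^2}{\bar r}\|Y\|_F^2\le C(\tau+c_1)^2\nu^2 .$$
Fix $\tau$ small and require $c_1\le\tau$. Lemma 3 then gives $\langle Z,\mathcal T(\widetilde A,\widetilde B)\rangle\ge c_3\nu^2$. In terms of the blocks of $T$, this says $\varphi(T)\ge c_3\nu^2$, where
$$\varphi(R)=\langle Z,R_{uv}\rangle+\langle Z\mathcal E_2,R_{ux}P_2\rangle-\langle\mathcal E_1'Z,P_1R_{xv}\rangle-\langle\mathcal E_1'Z\mathcal E_2,P_1R_{xx}P_2\rangle .$$
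For every $R$ we have $|\varphi(R)|\le C\nu\|R\|_F$.

*Step 4: The functional on $2\mathcal K$.* Let $R\in2\mathcal K$, so that (8) applies. The first term of $\varphi(R)$ is at most $2\varepsilon\sqrt s\,\nu\le2c_1\kappa\nu$ in absolute value.

In the second term, the short rows of $Z$ contribute at most $Cc_1\nu\|R\|_F$, by (9). Let $R^\circ$ consist of the at most $\bar r$ rows of $R_{ux}$ indexed by the long rows of $Z$. Since $P_2=F'V_2'$, these contribute at most $C\nu\tau^{-1}\|R^\circ F'\|_F$. If $F_i$ has $k_i$ nonzero entries, then (8) and (7) give
$$\|R^\circ F'\|_F^2\le\frac{64\eta^2\bar r}{\ell^2}\sum_i(k_i+\ell)\|F_i\|^2\le\frac{64\eta^2\bar r}{\ell^2}(Ls+L\ell\bar r)\le Cc_1^2\kappa^2 .$$
The third term is bounded in the same way, using the columns of $Z$.

For the fourth term, split $Z=Z^{\rm short}+Z^{\rm long}$ by rows. Every column of $Z^{\rm long}$ has at most $\bar r\le k$ nonzero entries. So (9) bounds both $\|Z^{\rm short}\mathcal E_2\|_F$ and $\|\mathcal E_1'Z^{\rm long}\|_F$ by $Cc_1\nu$. Altogether,
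$$|\varphi(R)|\le Cc_1\nu(\nu/\tau+\|R\|_F).$$

If $\|T-R\|_F\le\nu$, then $\|R\|_F\le C\nu$, and hence
$$c_3\nu^2\le\varphi(T)\le C\nu\|T-R\|_F+Cc_1\nu^2/\tau.$$
Choosing $c_1$ small proves the claim, with some $c_0\le1$. ∎

The remaining lemmas serve the lower bounds, and their notation is local. The first constructs a system in which a diagonal jump changes every autocovariance entry by much less than the size of the changed coefficients.

**Lemma 5.** *Let $r_1=2\cdot4^j$ with $j\ge2$, and let $\vartheta>0$ with $\vartheta^2\le1/32$. There are two VAR(1) models for $(a_t,b_t,h_t)\in(\mathbb R^{r_1})^3$, indexed by $\pm$, with a common noise covariance and satisfying A1 with absolute constants, such that:*

*(a) they differ only in the coefficient $\pm\vartheta I$ of $b_{t-1}$ in the equation for $a_t$;*

*(b) $a_t$ is standard white noise, and all autocovariances vanish beyond lag 2;*

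*(c) ${\rm Cov}(b_t)=I$, the other autocovariances of $b$ have entries $O(r_1^{-1/2})$, and the cross-covariances of $a$ and $b$ have entries $O(\vartheta r_1^{-1/2})$;*

*(d) on any finite stretch, ${\rm Cov}(b\mid a)\succeq(1/2-25\vartheta^2)I$.*

*Proof.* Choose $j\times j$ matrices $A_1,A_2$ over $\mathbb F_2$ such that $A_1$, $A_2$, and $A_1+A_2$ are invertible. Multiplication by two distinct nonzero elements of $\mathbb F_{2^j}$ provides them. Let $W$ be the normalized Walsh–Hadamard matrix on $\mathbb F_2^j\times\mathbb F_2^j$, and put
$$H_i=W\,{\rm diag}\big((-1)^{x'A_iy}\big)W.$$
These are commuting symmetric orthogonal matrices. Summing first over $x$ shows that $H_1$, $H_2$, and $H_1H_2$ have all entries $\pm2^{-j}$. Set
$$X=\begin{pmatrix}0&H_1\\H_1&0\end{pmatrix},\qquad Z=\begin{pmatrix}H_2&0\\0&-H_2\end{pmatrix},\qquad Q=\tfrac12X(I+Z).$$
Since $XZ=-ZX$, we have $Q^2=0$, $QQ'+Q'Q=I$, and $I-2QQ'=Z$. The entries of $Q$ and $Z$ are $O(r_1^{-1/2})$.

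Define
$$b_t=-\tfrac12Qb_{t-1}+e^b_t,\qquad h_t=(1+\theta)e_t+\zeta_t/8,\qquad a_t=4Q(a_{t-1}-h_{t-1})\pm\vartheta b_{t-1}+e_t .$$
Here $e^b,\zeta,e$ are independent Gaussian white noises with covariances $I-QQ'/4$, $I$, and $(1-\vartheta^2)I-\omega QQ'$, where
$$\theta=\frac{7\vartheta^2}{8(1-\vartheta^2)},\qquad\omega=\frac14+12\vartheta^2+16\theta^2(1-\vartheta^2).$$
The covariance of $e_t$ is at least $I/4$, so the joint noise covariance is well conditioned. The transition matrix has bounded norm, and its fourth power vanishes. This gives A1 and (a).

The process $b$ has variance $I$, lag-one autocovariance $-Q/2$, and none at larger lags. Put $f_t=b_t+4Qb_{t-1}$. Because $Q^2=0$,
$$a_t=e_t-4\theta Qe_{t-1}-\tfrac12Q\zeta_{t-1}\pm\vartheta f_{t-1}.$$
The only nonzero cross-covariances of $f$ and $b$ are
$$Ef_tb_{t+1}'=-Q'/2,\qquad Ef_tb_t'=Z,\qquad Ef_tb_{t-1}'=7Q/2 .$$
This gives (c). It also gives $Ef_tf_t'=I+12QQ'$ and $Ef_tf_{t-1}'=7Q/2$, with zero at larger lags. The choices of $\theta$ and $\omega$ now yield (b).

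Finally, $(zQ+\bar zQ')^2=I$ for $|z|=1$, so any stretch of $b$ has covariance at least $I/2$. Its cross-covariance with $a$ has norm at most $5\vartheta$. This proves (d). ∎

To *spread* a scalar series over $k$ series, adjoin $k-1$ independent standard white series and apply an orthogonal matrix with first column $k^{-1/2}(1,\dots,1)'$. Spreading coordinates of a VAR preserves A1.

**Lemma 6.** *Let $s'$ centered Gaussian series of length $n$ have joint covariance $I+\mathcal M$. Place them by a uniformly random injection among $p$ series, the others being independent standard white noise. Call the resulting law $P_1$, and let $P_0$ be standard white noise. Suppose that for every set $O$ of $o\ge1$ of the $s'$ series, the corresponding principal submatrix satisfies*
$$t_o\|\mathcal M_O\|^2\le\tfrac12,\qquad t_o\|\mathcal M_O\|_F^2\le o,\qquad\text{where }t_o=\min(1,d/o).$$
*Then ${\rm Adv}_d(P_1,P_0)^2\le\exp(7s'^2/p)-1$.*

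*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials. Under $N(0,I+\mathcal M_O)$,
$$\sum_\alpha t^{|\alpha|/2}(EH_\alpha)^2=\det(I-t\mathcal M_O^2)^{-1/2}\qquad\text{if }t\|\mathcal M_O\|^2<1 .$$
To see this, diagonalize $\mathcal M_O$, which preserves the sum at each degree. Then use $(EH_{2i})^2=\binom{2i}{i}(\mu^2/4)^i$ under $N(0,1+\mu)$. Taking $t=t_o$ bounds the unweighted sum over $|\alpha|\le d$ by
$$t_o^{-d/2}\exp(t_o\|\mathcal M_O\|_F^2)\le e^{2o}.$$

For independent injections $\pi,\pi'$,
$$1+{\rm Adv}_d^2=E_{\pi,\pi'}\sum_{|\alpha|\le d}E(H_\alpha\mid\pi)\,E(H_\alpha\mid\pi').$$
Only indices supported on the series common to both images contribute. If there are $o$ such series, Cauchy–Schwarz bounds the inner sum by $e^{2o}$. Since $E\binom oi\le\binom{s'}i(s'/p)^i$, we obtain $Ee^{2o}\le\exp\{(e^2-1)s'^2/p\}$. ∎

**Lemma 7.** *Let $(y,h)$ be random, with $h\in\mathbb R^{k\times n}$. Append $P\ge2n+6$ independent standard Gaussian rows to $h$, and multiply on the left by an independent Haar orthogonal matrix to obtain $\widetilde h$. Then $(y,\widetilde h)$ is within $C(E\|h\|_F^2+kn)/\sqrt P$, in total variation, of $y$ together with an independent standard Gaussian matrix.*

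*Proof.* Condition on $(y,h)$. By rotation invariance it suffices to compare Gram matrices. That of $\widetilde h$ is $h'h+W$, where $W$ is $n\times n$ Wishart with $P$ degrees of freedom. The Wishart density $f$ is continuously differentiable, and
$$\nabla\log f(W)=\tfrac12\{(P-n-1)W^{-1}-I\}.$$
For a unit vector $v$, $v'W^{-1}v$ is distributed as $1/\chi^2_{P-n+1}$. Thus $E|v'\nabla\log f(W)v|\le C/\sqrt P$, and
$$\|f(\cdot-h'h)-f\|_{L^1}\le E|\langle h'h,\nabla\log f(W)\rangle|\le C\|h\|_F^2/\sqrt P.$$
Apply the same bound with a standard Gaussian matrix in place of $h$, and use the triangle inequality. ∎

## Appendix B: Proofs of the Main Results

### Proof of Theorem 1

For $C_0$ large, $g_n\ge4b_n$. Each event considered below involves the snippets of two blocks and at most one further window, all separated by at least $h_n$ points. By Lemma 1(c), we may treat these stretches as independent, at a cost of $n^{-6}$ per event.

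*Comparisons.* Consider two blocks whose indices differ by 2 or 3, each contained in one segment. The segments are then equal or consecutive. Given the filters, $\alpha'z_tz_t'\beta$ has bounded subexponential norm for all unit vectors $\alpha,\beta$. Bernstein's inequality and (2) show that $\widehat T-T\in\mathcal K$, except with probability
$$Cp^2e^{-cN\varepsilon^2}+C|\mathcal A|e^{-cN\eta^2}\le n^{-6}.$$

If the blocks lie in the same segment, then $T=0$ and so $\widehat S=0$. Otherwise Lemmas 2 and 4 give
$$\|\widehat S\|_F={\rm dist}(\widehat T,\mathcal K)\ge{\rm dist}(T,2\mathcal K)\ge c_0\nu .$$
Moreover, the projection inequality at the point $\widehat T-T\in\mathcal K$ gives
$$\langle\widehat S,T\rangle=\|\widehat S\|_F^2+\big\langle\widehat S,\,{\rm Proj}_{\mathcal K}(\widehat T)-(\widehat T-T)\big\rangle\ge\|\widehat S\|_F^2 .$$
The stationary mean of $\psi_t$ therefore increases by at least $c_0\kappa$ across the break.

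*Windows.* Given the two blocks, $\psi_t$ is a quadratic form in a snippet, and its matrix has bounded Frobenius norm. Its sum over a window is a sum of $L+1$ block diagonal forms. The matrix of that sum has Frobenius norm $O(\sqrt{w_n})$ and bounded operator norm.

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013): a quadratic form with matrix $R$ in a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2\exp\{-c\min(x^2/\|R\|_F^2,x/\|R\|)\}$. Together with Lemma 1(a), it shows that a window average within one segment is within $c_0\kappa/10$ of its stationary mean, except with probability $n^{-6}$. There are $O(n^2)$ comparisons and windows, so all these events hold together with probability at least $1-1/n$.

*Counting.* If $t_j\in I_i$, then $i$ is flagged. Conversely, a flagged index is within one of the index of a cell containing a break. Cells containing different breaks have indices at least 8 apart. Hence there is exactly one run per break. If that run begins at $i$, then $t_j\in I_i\cup I_{i+1}$, while $I_{i-1}$ and $I_{i+2}$ lie in the segments before and after $t_j$.

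*Locating.* All search windows lie in $I_i\cup I_{i+1}$. These and the reference window are at least $b_n$ points from blocks $i-1$ and $i+2$. A window entirely before the break fails the search inequality, and a window entirely after it satisfies the inequality. Each update therefore keeps $t_j$ in $[t_-,t_+]$ and reduces the length by at least a quarter. The final error is at most $4w_n$.

*Cost.* The algorithm reads $O(Nn/\Delta+m_0w_n\log n)$ points, and $m_0\le n/\Delta$. Each step of (3) costs $p^{O(\ell)}$. The projection (4) is a convex quadratic program of size $p^{O(\ell)}$. It suffices to solve it within a small multiple of $\kappa$. Indeed, since $\|T\|_F\le C\nu$ and $\|\widehat S\|_F\ge c_0\nu$, such an error changes the mean increase of $\psi_t$ by less than $c_0\kappa/10$. This gives the stated operation count. ∎

### Proof of Theorem 2

In both constructions below, the sign is $+$ on the first segment and $-$ on the second, and the series are placed at random as in Lemma 6.

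*The case $\Delta\le s/\kappa^2$.* Take $s$ standard white series $y_{1,t},\dots,y_{s,t}$ and one further series
$$a_t=\pm\frac{\kappa}{2\sqrt s}\sum_{i\le s}y_{i,t-1}+e_t,\qquad{\rm Var}(e_t)=1-\kappa^2/4.$$
Then A1–A3 hold, $\|\mathcal M_O\|\le1/2$, and $\|\mathcal M_O\|_F^2\le o\Delta\kappa^2/s\le o$. Lemma 6 applies for every $d$, and letting $d\to\infty$ gives the $\chi^2$ bound. For any fixed $C_2$ and sufficiently small $c$, this case covers all $d\ge r_*/C_2$.

*The case $d<r_*/C_2$.* Take $C_2\ge32$, and let $r_1$ be the largest number of the form $2\cdot4^j$ not exceeding $r_*$. Use Lemma 5 with $\vartheta=\kappa/(2\sqrt{r_1})$. Spread each coordinate of $b$ over $k=\lfloor s/r_1\rfloor$ series, and each coordinate of $h$ over $k'=\lceil r_1s/\kappa^2\rceil$ series.

The jump has $r_1k\le s$ nonzero entries, in $r_1\le r$ rows, and its norm is $\kappa$. Since $r_1\le\kappa\sqrt s$, the number of series is $s'\le4s^2$.

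By Lemma 5, the entries of $\mathcal M$ are

- $O(\vartheta/\sqrt{r_1k})$ between $a$ and the spread $b$;
- $O(1/(k\sqrt{r_1}))$ within the spread $b$;
- $O(1/\sqrt{k'})$ when they involve the spread $h$.

Using $r_1\le\kappa\sqrt s$ again, all are bounded by $\mu=C\kappa/\sqrt{r_1s}$. Each row of $\mathcal M_O$ has at most $5o$ nonzero entries, and $\|\mathcal M\|\le C$. Hence $\|\mathcal M_O\|^2\le Co\mu$ and $\|\mathcal M_O\|_F^2\le5no^2\mu^2$. It follows that
$$t_o\|\mathcal M_O\|^2\le Cd\mu\le C/C_2,\qquad t_o\|\mathcal M_O\|_F^2\le10\,\Delta d\mu^2o\le Cc\,o,$$
where we used $\Delta\le c\Delta_d\le2csr_*/(\kappa^2d)$. Choose $C_2$ large and then $c$ small. Lemma 6 completes the proof. ∎

### Proof of Theorem 3

Let $r_1$ be the largest number of the form $2\cdot4^j$ not exceeding $\min\{r,(\kappa^2s)^{1/3}\}$, and put $k=\lfloor s/r_1\rfloor$. Then $r_1\to\infty$ and $r_1^2\le2\kappa^2k$. By the condition on $\beta$, there is a rational $\delta\in(0,1/8)$ such that, for large $s$,
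$$n\le k^{-2\delta}\,r_1^2k/\kappa^2\le2k^{2-2\delta}.\tag{10}$$
Set $K=\lceil k^{1-\delta}\rceil$ and $m=\lceil k^{1-\delta/2}\rceil$. For large $s$, $K\ge2r_1$ and $K^2\ge r_1k$. Conjecture H applies to hypergraphs with $3K$ parts of size $m$.

*The target model.* Use Lemma 5 with $\vartheta=\kappa/\sqrt{r_1}$, with opposite signs on the two segments. Spread each coordinate of $\bar b=2b$ over $k$ series. The jump has $r_1k\le s$ nonzero entries, in $r_1\le r$ rows, and its norm is $\kappa$.

Write $a_j,\bar b_i\in\mathbb R^n$ for whole coordinate series, and set
$$C_{ij}={\rm Cov}(\bar b_i,a_j),\qquad\Omega={\rm Cov}(\bar b\mid a)-I .$$
By Lemma 5, for large $s$,
$$E(\bar b_i\mid a)=\sum_jC_{ij}a_j,\qquad\|C_{ij}\|\le C\kappa/r_1,\qquad0\preceq\Omega\preceq CI.$$

*Step 1: A matrix with one planted row and column per part.* Index columns by the vertices in the last $K$ parts. Index rows by pairs of vertices, one from the first $K$ parts and one from the middle $K$ parts. Let the entries be the hyperedge indicators. The rows fall into $K^2$ parts. Keep $r_1k$ of these and arrange them in $r_1$ *groups* of $k$ parts each.

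Under the null, the entries are independent fair bits. Under the alternative, every row part and every column part has exactly one *planted* member, and the entries joining planted members equal one.

*Step 2: Gaussian entries.* We use the device of Ma and Wu (2015). Put $\mu=1/\log s$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, using rejection sampling.

A fair bit becomes $N(0,1)$ up to total variation $Ce^{-c/\mu^2}$, which is smaller than any power of $1/s$. Up to total variation $o(1)$, and given the planted members, the rows $w_u$ are therefore independent with
$$w_u\sim N\big(\mu\,x\,\mathbf 1\{u\text{ planted}\},\,I_{Km}\big).$$
Here $x$ is the indicator of the planted columns. Under the null, no row is planted.

*Step 3: Time series.* We build matrices $R_1,\dots,R_{r_1}\in\mathbb R^{n\times Km}$ column by column.

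- For a column $v$ in part $j\le r_1$, draw an independent $\widetilde a_v\sim N(0,I_n)$ and output it as a series. Let column $v$ of $R_i$ be $C_{ij}\widetilde a_v$.
- For any other column $v$, draw an independent vector from $N(0,\Omega/(K-r_1))$. Let column $v$ of $R_i$ be its $i$th block of length $n$.

Each part contains exactly one planted column. Let $a$ consist of the $r_1$ planted series $\widetilde a_v$. Then, given all the series $\widetilde a_v$,
$$(R_ix)_{i\le r_1}\sim N\big(E(\bar b\mid a),\,\Omega\big).\tag{11}$$

An $n\times l$ matrix with independent centered Gaussian columns, each of covariance at most $\sigma_0^2I$, has squared norm at most $C\sigma_0^2(n+l)$ with probability at least $1-e^{-(n+l)}$. This follows from a union bound over nets of the two unit spheres. Apply it to the two kinds of columns and use (10). With probability $1-o(1)$,
$$\max_i\|R_i\|^2\le C\Big\{\frac{\kappa^2}{r_1^2}(n+r_1m)+\frac nK+m\Big\}\le Ck^{1-\delta/2}\le\mu^2k .$$
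If this bound fails, the output is arbitrary. Otherwise, for every row $u$ in group $i$, draw a fresh $\xi_u\sim N(0,I_n)$ and output the series
$$y_u=\frac{R_iw_u}{\mu\sqrt k}+\Big(I-\frac{R_iR_i'}{\mu^2k}\Big)^{1/2}\xi_u .$$
Given the planted members and the draws defining the $R_i$, these series are independent, with law
$$N\big(k^{-1/2}R_ix\,\mathbf 1\{u\text{ planted}\},\,I_n\big).$$

Under the null, the whole output is thus standard white noise, up to total variation $o(1)$. Under the alternative, group $i$ has exactly $k$ planted rows. Their sum divided by $\sqrt k$ is $R_ix$ plus standard white noise, and their orthonormal contrasts are independent standard white noises. By (11), and up to total variation $o(1)$, the output consists of the series $a$ and the spread series $\bar b$ of the target model, placed among independent white series.

*Step 4: The missing coordinates.* Append $r_1+P$ independent standard white series, where $P$ is a sufficiently large power of $s$. By Lemma 7, under the alternative this changes the law by $o(1)$ compared with appending the true $h$ and $P$ white series after a Haar rotation. The rotation preserves A1 and does not affect the jump. The output is now within $o(1)$ of a mixture of models satisfying A1–A3, with $m_0=0$ under the null and $m_0=1$ under the alternative.

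*Step 5: Scalar noise covariance.* All these models have $\Sigma\succeq\sigma^2I$ for an absolute $\sigma>0$. Adjoin to each an $N(0,\sigma^2I)$ white process $z_t$ of the same dimension, and replace its noise by
$$\sigma^{-1}(\Sigma-\sigma^2I)^{1/2}z_{t-1}+e_t^*,\qquad e_t^*\sim N(0,\sigma^2I).$$
The original coordinates keep their law. The enlarged model has noise covariance $\sigma^2I$ and the same jump. Its transition matrices have bounded norm and vanishing fifth power, so A1 holds. By Lemma 7, after padding and rotating $z$, the new coordinates can be simulated up to total variation $o(1)$ by polynomially many independent white series of variance $\sigma^2$.

All steps take polynomial time, and the final dimension $p(s)$ is the same under both hypotheses. A test with the properties excluded by the theorem would solve the hypergraph problem with total error at most $2/5+o(1)$. This contradicts Conjecture H. ∎

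## References

Bai, P., Safikhani, A., and Michailidis, G. (2020), "Multiple Change Points Detection in Low Rank and Sparse High Dimensional Vector Autoregressive Models," *IEEE Transactions on Signal Processing*, 68, 3074–3089.

Berthet, Q., and Rigollet, P. (2013), "Complexity Theoretic Lower Bounds for Sparse Principal Component Detection," *Conference on Learning Theory*.

Blackwell, D. (1956), "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, 6, 1–8.

Brennan, M., and Bresler, G. (2020), "Reducibility and Statistical-Computational Gaps from Secret Leakage," *Conference on Learning Theory*.

Cesa-Bianchi, N., and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge University Press.

Cho, H., Kley, T., and Li, H. (2024), "Detection and Inference of Changes in High-Dimensional Linear Regression with Non-Sparse Structures," arXiv:2402.06915.

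Combes, J. M., and Thomas, L. (1973), "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators," *Communications in Mathematical Physics*, 34, 251–270.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024), "Subexponential-Time Algorithms for Sparse PCA," *Foundations of Computational Mathematics*, 24.

Graf, M., and Thuot, V. (2026), "The Sample Complexity of Multiple Change Point Identification under Bandit Feedback," arXiv:2605.13252.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018), "Multicalibration: Calibration for the (Computationally-Identifiable) Masses," *International Conference on Machine Learning*.

Javanmard, A., and Montanari, A. (2014), "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression," *Journal of Machine Learning Research*, 15, 2869–2909.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019), "Notes on Computational Hardness of Hypothesis Testing: Predictions Using the Low-Degree Likelihood Ratio," arXiv:1907.11636.

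Lu, Z., Banerjee, M., and Michailidis, G. (2017), "Intelligent Sampling for Multiple Change-Points in Exceedingly Long Time Series with Rate Guarantees," arXiv:1710.07420.

Ma, Z., and Wu, Y. (2015), "Computational Barriers in Minimax Submatrix Detection," *The Annals of Statistics*, 43, 1089–1116.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18.

Safikhani, A., Bai, Y., and Michailidis, G. (2021), "Fast and Scalable Algorithm for Detection of Structural Breaks in Big VAR Models," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2021.1950005.

Safikhani, A., and Shojaie, A. (2020), "Joint Structural Break Detection and Parameter Estimation in High-Dimensional Non-Stationary VAR Models," *Journal of the American Statistical Association*.

Wang, D., Yu, Y., Rinaldo, A., and Willett, R. (2019), "Localizing Changes in High-Dimensional Vector Autoregressive Processes," arXiv:1909.06359.
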